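# Optimization with Arbitrarily Composed Affine Constraints: Oracle Complexity Equals Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization under affine constraints assembled, in any known way, from $J$ matrices whose products are charged separately. The cost of each matrix is governed by its *sensitivity*, the norm of the derivative of the feasible subspace with respect to that matrix. One deterministic method attains these costs for all matrices at once, up to a factor $J$ and a lower-order term, with the optimal number of first-order calls. Conversely, every nonredundant system generates a family with the same structure on which every randomized method pays this cost. For stacked channels, including redundant ones, the achievable budgets are described by one linear matrix inequality, up to factors polynomial in $J$. The results cover smooth and nonsmooth objectives, with and without strong convexity.

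## 1 Introduction

The complexity theory of decentralized optimization has grown one constraint structure at a time. It covers consensus [1], one general equality [2], coupled constraints [3], mixed constraints [4] and, most recently, cross-coupled constraints [5]. Each structure has required its own condition numbers, nested preconditioners and hard instance.

Obzherin et al. [5] identify the question behind this sequence: how does the conditioning of one component change the cost of the others? For two separately whitened channels with Friedrichs angle $\theta_F$, their answer is the factor $\chi_\times=\cot(\theta_F/2)$. They leave open the sharp geometry of three or more channels and the nonsmooth lower bounds.

We answer the question for the general problem

$$
\boxed{\ \min_{w=(x,h)}F(x)\quad\text{s.t.}\quad Kw=v,\qquad K=K_0+\sum_{j=1}^JY_jM_jX_j.\ }\tag{P}
$$

The *blocks* $M_j$ are accessible only through products. The *wiring* $K_0,X_j,Y_j$ is known. The objective does not depend on the auxiliary variable $h$.

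The starting observation is that $\chi_\times$ is, within a factor two, the rate at which the intersection of two subspaces turns when one of them is rotated. Such a rate makes sense for any wiring. Let $S$ be the subspace of feasible directions for $x$, with projector $P_S$, and put

$$
s_j:=\max_{\|\Delta\|\le1}\Big\|\frac{d}{dt}P_S(M_j+t\Delta)\Big|_{t=0}\Big\|. \tag{1}
$$

We show that block $j$ costs $s_j\tau$ products, where $\tau$ depends only on the objective class and the accuracy. For smooth strongly convex objectives, $\tau=\sqrt{\kappa_f}\log(1/\varepsilon)$.

**Where the composed structure arises.**

- *Decentralized models.* All models in [1–5] have the form (P), with local data matrices and network matrices as blocks.
- *Stacked channels.* The equations $M_jx=v_j$ may come from different data owners, projection routines or classes of network links.
- *Implicit linear models.* Products, inverses and Schur complements of black-box matrices take the form (P) once intermediate states are added to $h$.

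**Contributions.**

- **One method for every wiring.** It uses $O(Js_j\tau)$ products with each block, plus a lower-order term, and the optimal number of gradients (Theorem 4.1).
- **A lower bound on every wiring.** Any nonredundant system, however small, generates hard instances with the same wiring and comparable $s_j$. They require $\Omega(s_j\tau)$ products with block $j$ from every randomized method, even if the objective and all other blocks are known (Theorem 4.2).
- **The multi-channel budget region.** For stacked channels, raw or whitened, budgets $b_j\tau$ are achievable precisely when $\sum_jb_j^2M_j^\top M_j\succeq P_{S^\perp}$, up to factors polynomial in $J$ (Theorem 4.3). Redundancy can make simultaneous optimality impossible.
- **All four convex regimes.** The results extend without multiplicative logarithms (Theorem 5.1). This includes the nonsmooth affine-oracle lower bound left open in [5].

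**Relation to prior and concurrent work.** Querying oracles at unequal rates is an established technique. Our block update adapts mirror-prox sliding [6], our objective update is Lan's accelerated scheme [7], and independent deterministic clocks appear in [8]. Recursive sliding [9, 10] handles several monotone operators in a supplied metric; the bound in [9] has a factor exponential in their number. Blockwise bounds for saddle problems appear in [11]. What we add on the algorithmic side is the metric that turns such bounds into the invariant (1), and a restart analysis for auxiliary variables and multipliers that have no curvature.

Our formula for $s_j$ is a product of a primal and a dual witness size. Products of this kind govern span programs [12] and multi-oracle transducers [13] in quantum query complexity, which suggested the formula. Relating complexity to perturbation theory is a theme of Renegar's work [14].

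For a single matrix, optimality of Krylov information is due to Nemirovsky [15] for deterministic methods and is developed in [16–19] for randomized ones. We use their rotation idea with several oracles and replace polynomials by rational functions. Exact deterministic bounds for two projection oracles appear in [20].

**Closest asymptotic comparison.** Below, $\kappa(M)$ is the squared ratio of the extreme positive singular values of $M$.

| Work | Structure | Products with a block | Lower bound |
|---|---|---|---|
| [2] | one matrix | $\sqrt{\kappa(K)}\,\tau$ | span methods; smooth strongly convex |
| [3, 4] | coupled, mixed | model-specific factor times $\tau$ | span methods; smooth strongly convex |
| [5] | two channels | $\chi_\times\sqrt{\kappa(M_j)}\,\tau$ | span methods; whitened calls; smooth |
| **This work** | **any wiring** | $Js_j\tau$ (leading order) | **all randomized methods; four regimes** |

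## 2 Problem Class and Certificates

Write $Ew=x$. The feasible set $\mathcal F=\{Ew:Kw=v\}$ is assumed nonempty, and its direction is $S=E\operatorname{Ker}K$. The function $F$ is finite and convex. We fix a minimizer $x^\star$ over $\mathcal F$ and a subgradient $g^\star\in\partial F(x^\star)\cap S^\perp$.

**Oracle and accuracy conventions.** Blocks are scaled so that $\|M_j\|\le1$. The budget $N_j$ bounds the number of products with $M_j$ or $M_j^\top$ in any run, and $N_F$ bounds the number of (sub)gradients. Other computation is free. A randomized method must succeed with probability at least $1/2$ on each instance. Dimension is unrestricted: tensoring $E,K_0,X_j,Y_j$ with an identity matrix gives *the same wiring*.

Until Section 5, $F$ is $L_f$-smooth and $\mu_f$-strongly convex, with $\kappa_f=L_f/\mu_f$. A supplied radius $R$ satisfies $\|x^\star\|\le R$ and $\|g^\star\|\le\sqrt{L_f\mu_f}\,R$. The target is $\|x-x^\star\|\le\varepsilon R$ with $\varepsilon\le1/100$, and $\tau=\sqrt{\kappa_f}\log(1/\varepsilon)$. All hidden constants are universal.

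### 2.1 Certificates

Supplied spectral bounds are replaced by the following data.

**Definition 2.1.** A triple $(a,b,\gamma)$, with $a,b\in(0,\infty)^J$ and $\gamma\ge0$, is a *certificate* if there are linear maps $\Lambda,G$ with

$$
K\Lambda=0,\qquad E\Lambda=P_S,\qquad KGK=K,\qquad P_SEG=0, \tag{2}
$$

$$
\|X_j\Lambda\|\le a_j,\qquad \|EGY_j\|\le b_j,\qquad \|X_iGY_j\|\le\gamma a_ib_j\quad\text{for all }i,j. \tag{3}
$$

Thus $a_j$ bounds the input that a unit feasible direction sends to block $j$. Likewise, $b_j$ bounds the multiplier that a unit normal direction sends to its transpose. The method receives only the numbers $(a,b,\gamma)$.

We also require that some $w^\star$ with $Kw^\star=v$ and $Ew^\star=x^\star$ has $\|X_jw^\star\|\le a_jR$ for all $j$. When $v=0$, the choice $w^\star=\Lambda x^\star$ works.

A system is *regular* if $K$ has full row rank and $E$ is injective on $\operatorname{Ker}K$. This means that neither equations nor auxiliary variables are redundant.

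## 3 The Sensitivity Geometry

**Proposition 3.1 (Sensitivity formula).** Every system has a certificate. In a regular system, (2) determines $\Lambda$ and $G$, and

$$
s_j=\|X_j\Lambda\|\,\|EGY_j\|.
$$

Hence a regular system has a certificate with $a_jb_j=s_j$ whenever $s_j>0$. Definition (1) involves only the map from blocks to feasible subspaces. Adding intermediate variables or mixing the equations by an invertible matrix therefore leaves $s_j$ unchanged.

A *channel system* consists of equations $M_jx=v_j$ with no auxiliary variable. Put $U_j=\operatorname{Range}M_j^\top$. The system is *whitened* if $M_j^\top M_j=P_{U_j}$ for all $j$. Define

$$
\mathcal B(M):=\Big\{b\in[1,\infty)^J:\ \sum_jb_j^2M_j^\top M_j\succeq P_{S^\perp}\Big\}. \tag{4}
$$

In the variables $b_j^2$, this is a spectrahedron. Let $\Pi_j$ project onto $\bigcap_{i\ne j}\operatorname{Ker}M_i$. Let $\chi_j$ be the reciprocal of the smallest positive singular value of $M_j\Pi_j$, with $\chi_j=1$ if $M_j\Pi_j=0$.

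**Proposition 3.2 (Channel geometry).** Every $b\in\mathcal B(M)$ gives a certificate $(\mathbf 1,b,1)$ and satisfies $b_j\ge\chi_j$ for all $j$. If the sum of the $U_j$ is direct, then $\sqrt J(\chi_1,\dots,\chi_J)\in\mathcal B(M)$.

For whitened channels, $\chi_j=1/\sin\theta_j$, where $\theta_j$ is the Friedrichs angle between $U_j$ and the sum of all the other row spaces. When $J=2$, we have $\chi_j\ge\chi_\times/2$ and $(\chi_\times,\chi_\times)\in\mathcal B(M)$, which recovers the factor of [5].

For raw channels, $\chi_j$ can be much smaller than the cost $\chi_\times\sqrt{\kappa(M_j)}$ of whitening first. Take the direct sum of a nearly parallel whitened pair and an orthogonal ill-conditioned pair. Then $\chi_j$ has the order of the larger of the two factors, not their product.

## 4 Accelerated Method from the Sensitivity Geometry

**Algorithmic organization.** A phase occupies the time interval $[0,1]$. Each oracle has its own clock and is replaced by a quadratic model between ticks. A master problem couples the models through the wiring. It uses no oracle, and its solution changes only at ticks, so all integrals below are finite sums.

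> **Algorithm 1: one phase.** Input: $w^0,y^0$ and parameters $T,\eta,\theta,\rho$.
>
> 1. Set $n_j=\lceil Ja_jb_j/\theta\rceil$, $\alpha_j=\rho b_j/a_j$, $(\hat\xi_j,\hat\lambda_j)=(X_jw^0,Y_j^\top y^0)$ and $x_0=Ew^0$.
> 2. Clock $j$ cuts $[0,1]$ into $n_j$ equal intervals. The objective clock cuts it at $t_k=\frac{k(k+1)}{T(T+1)}$. Put $\omega_k=t_k-t_{k-1}$.
> 3. At time $t_{k-1}$, query $g_k\in\partial F(z_k)$, where $z_k=\big(\int_0^{t_{k-1}}Ew\,dt+\omega_kx_{k-1}\big)/t_k$.
> 4. Between ticks, let $(w,u)$ minimize
> $$\langle g_k,Ew\rangle+\frac{\eta}{2\omega_k}\|Ew-x_{k-1}\|^2+\sum_j\Big[\langle M_j^\top\hat\lambda_j,X_jw\rangle-\langle\hat\lambda_j,u_j\rangle+\frac{\alpha_j}2\big(\|X_jw-\hat\xi_j\|^2+\|u_j-M_j\hat\xi_j\|^2\big)\Big]$$
> subject to $K_0w+\sum_jY_ju_j=v$. Let $y$ be a multiplier of this constraint.
> 5. When an interval of clock $j$ ends, let $\bar\xi_j,\bar\lambda_j$ be the means of $X_jw,Y_j^\top y$ over it, and set
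> $$(\hat\xi_j,\hat\lambda_j)\leftarrow\big(\bar\xi_j-\alpha_j^{-1}M_j^\top(\bar\lambda_j-\hat\lambda_j),\ \ \bar\lambda_j+\alpha_jM_j(\bar\xi_j-\hat\xi_j)\big).$$
> 6. At time $t_k$, let $x_k$ be the mean of $Ew$ over $[t_{k-1},t_k]$.
> 7. Return $\bar w=\int_0^1w\,dt$, $\bar y=\int_0^1y\,dt$ and $\bar x=E\bar w$.

A phase uses $T$ (sub)gradients and $4n_j$ products with block $j$.

**Theorem 4.1 (Simultaneous upper bound).** Given a certificate $(a,b,\gamma)$, restarted Algorithm 1 solves (P) with $N_F=O(\tau)$ and, for all $j$,

$$
N_j=O\Big(\big[1+Ja_jb_j(\sqrt{\kappa_f}+\gamma)\big]\log\frac1\varepsilon\Big).
$$

Regularity is not needed, and $\gamma$ does not multiply $\sqrt{\kappa_f}$.

**Decentralized realization.** Write coupled constraints as $Ax+\mathcal I^\top h=v$. Here $A$ is block diagonal and $\mathcal I$ is the lifted incidence matrix of a connected graph, both scaled to unit norm. The master problem separates over nodes and edges, and a product with $\mathcal I$ or $\mathcal I^\top$ takes at most one neighbor round.

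Let $\Pi$ be the averaging projector, $\widehat\kappa_A=\|(\Pi A)^\dagger\|^2$ and $\kappa_W=\kappa(\mathcal I)$. The maps

$$
\Lambda x=\big(P_Sx,\,-(\mathcal I^\top)^\dagger AP_Sx\big),\qquad Ge=\big((\Pi A)^\dagger e,\ (\mathcal I^\top)^\dagger(e-A(\Pi A)^\dagger e)\big)
$$

certify $a=(1,\sqrt{\kappa_W})$, $b=(\sqrt{\widehat\kappa_A},\sqrt{\widehat\kappa_A})$ and $\gamma=2$. Theorem 4.1 then gives the three optimal orders of [3].

### 4.1 Minimax optimality

For a regular system, put $r_j=\|X_jGY_j\|$.

**Theorem 4.2 (Lower bound on every wiring).** Take any regular system and an index $j$ with $s_j>0$ and $\|M_j\|\le1/2$. Let $(a,b,\gamma)$ be a certificate with $a_jb_j=s_j$. There is a family of regular systems with the same wiring, with $v=0$ and with blocks $M_i\otimes I$ for $i\ne j$, having the following properties.

1. All members have the certificate $(a',b',(1+2\gamma)^2)$, where $(a_j',b_j')=3(a_j,b_j)$ and $(a_i',b_i')=(1+2\gamma)(a_i,b_i)$ for $i\ne j$. In particular, their $j$-th sensitivity is at most $9s_j$.
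2. Suppose $s_j\sqrt{\kappa_f}+r_j\ge8$ and $\varepsilon\le\varepsilon_0$. Every randomized method that solves (P) on the family has
$$
N_j=\Omega\Big(\big(s_j\sqrt{\kappa_f}+r_j\big)\log\frac1\varepsilon\Big),
$$
even if $F$ and all other blocks are given explicitly.

The threshold $\varepsilon_0>0$ depends only on $s_j\sqrt{\kappa_f}$ and $r_j$. One can take $\varepsilon_0=1/100$ if $s_j\sqrt{\kappa_f}\ge8+2r_j$.

The condition $\|M_j\|\le1/2$ can be arranged by halving $M_j$ and doubling $Y_j$.

For fixed $J$ and large $\kappa_f$, the cost of block $j$ on this family is therefore $\Theta(s_j\tau)$, whether or not the other blocks are free. For $J=1$, the two bounds match for every $\kappa_f$ and $\varepsilon$ allowed in item 2, since one may take $\gamma s_1=r_1$. For $\gamma=O(1)$, the construction preserves the entire certificate up to constants.

**Theorem 4.3 (Budget region of $J$ channels).** Fix a channel system $M$. Let $\mathfrak P$ be the class of channel systems $M'$, of any dimension, with $\mathcal B(M')\supseteq\mathcal B(M)$. If $M$ is whitened, $\mathfrak P$ may be restricted to whitened systems. Let $b\in[1,\infty)^J$.

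1. If $b\in\mathcal B(M)$, a deterministic method solves (P) on $\mathfrak P$ with $N_F=O(\tau)$ and $N_j=O(Jb_j\tau)$ for all $j$.
2. If $13J^3b\notin\mathcal B(M)$, every randomized method that solves (P) on $\mathfrak P$ has $\sum_jN_j/b_j=\Omega(\tau)$, even if $F$ is known.

For $J=1$, $\mathfrak P$ is the familiar class defined by a bound on the condition number. For independent channels, Proposition 3.2 shows that the region has essentially one corner, $N_j\asymp\chi_j\tau$.

Redundant channels behave differently. Take three unit normals in the plane at angles $-\varphi,0,\varphi$, with $\varphi$ small. On the corresponding class, any one chosen channel can be queried only $O(\tau)$ times. Yet every method needs budgets $\Omega(\tau/\varphi)$ for at least two channels. No method is optimal for all three.

## 5 Convex and Nonsmooth Extensions

We now drop the earlier bound on $\|g^\star\|$ and keep the radius conditions on $x^\star$ and $w^\star$. The target is

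$$
F(x)-F(x^\star)\le\varepsilon,\qquad Q\operatorname{dist}(x,\mathcal F)\le\varepsilon, \tag{5}
$$

in the following regimes, with $\tau\ge3$.

| Regime | Assumption | $Q$ | $\tau$ |
|---|---|---|---|
| (C) | $F$ is $L_f$-smooth and $\lVert g^\star\rVert\le L_fR$ | $L_fR$ | $\sqrt{L_fR^2/\varepsilon}$ |
| (N) | $F$ is $M_f$-Lipschitz | $M_f$ | $M_fR/\varepsilon$ |
| (NS) | $F-\frac{\mu_f}2\lVert\cdot\rVert^2$ is convex and $M_f$-Lipschitz, and $R=M_f/\mu_f$ | $M_f$ | $M_f/\sqrt{\mu_f\varepsilon}$ |

**Theorem 5.1 (The remaining regimes).**

1. Given a certificate, a deterministic method attains (5) with $N_F=O(\tau)$ in (C), $N_F=O(\tau^2)$ in (N) and (NS), and
$$N_j=O\big(Ja_jb_j(\tau+\gamma\log\tau)+\log\tau\big).$$
In (N), this improves to $N_j=O(1+Ja_jb_j\tau)$.
2. On the family of Theorem 4.2, every randomized method has $N_j=\Omega(s_j\tau)$ once $\tau\ge C(1+\gamma+1/s_j)$.
3. Theorem 4.3 holds for $\tau\ge C$, with the first-order counts of item 1.

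Here $C$ is universal. The first-order counts are the classical optimal ones for unconstrained problems.

For two whitened channels with $\chi_\times$ above a universal constant, item 3 gives $\Omega(\chi_\times M_fR/\varepsilon)$ and $\Omega(\chi_\times M_f/\sqrt{\mu_f\varepsilon})$ affine calls. These match the nonsmooth upper orders of [5].

## 6 Discussion and Conclusions

To leading order, the components of a regular affine system affect each other's cost only through the sensitivities $s_j$. For a new formulation, an upper bound follows from the estimates (3). A lower bound follows from one example with large sensitivity.

The statements are minimax results over classes, and they assume supplied certificates and exact arithmetic. The lower bounds concern unknown matrices, so they do not bound physical rounds on a known graph. Two quantitative gaps remain. The powers of $J$ are not optimized. Also, for $J\ge2$ and $\gamma\gg\sqrt{\kappa_f}$, the second term of the upper bound is $\gamma s_j$, while that of the lower bound is $r_j$. This second gap does not arise for channel systems.

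---

**Appendix roadmap.** Appendix A proves the geometric statements. Appendices B and C prove the upper bounds. Appendix D proves one query lower bound, from which Appendices E–G derive all the others.

## A Certificates and Channel Geometry

For every $w$, the vector $w-GKw$ lies in $\operatorname{Ker}K$, while $EGKw\in S^\perp$. Hence (2) implies

$$
EGK=P_{S^\perp}E. \tag{6}
$$

### A.1 Proof of Proposition 3.1

The maps $\Lambda=(EP_{\operatorname{Ker}K})^\dagger$ and $G=(I-\Lambda E)K^\dagger$ satisfy (2), so certificates exist.

In a regular system, $KG=I$. The difference of two choices of $\Lambda$, or of $G$, takes values in $\operatorname{Ker}K\cap\operatorname{Ker}E=\{0\}$. In particular, $\Lambda=\Lambda P_S$.

The perturbed matrix is $K(I+tGY_j\Delta X_j)$. For small $t$, its kernel is $(I+tGY_j\Delta X_j)^{-1}\Lambda S$. Its feasible subspace is therefore $(I-tH+O(t^2))S$, where $H=EGY_j\Delta X_j\Lambda$.

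Since $H=P_{S^\perp}HP_S$, the derivative of the projector is $-(H+H^\top)$, which has norm $\|H\|$. The maximum over $\|\Delta\|\le1$ is $\|EGY_j\|\|X_j\Lambda\|$, attained by a rank-one $\Delta$. ∎

### A.2 Proof of Proposition 3.2

Here $E=X_j=I$. Let $H=\sum_jb_j^2M_j^\top M_j$, take $\Lambda=P_S$, and define $G$ by $GY_j=b_j^2H^\dagger M_j^\top$. Then (2) holds, and

$$
\|GY_j\|\le b_j\,\|H^{\dagger/2}\|\,\|H^{\dagger/2}b_jM_j^\top\|\le b_j .
$$

If $M_j\Pi_j\ne0$, let $x$ be a unit right singular vector for its smallest positive singular value. Then $x\in S^\perp$, $M_ix=0$ for $i\ne j$, and $\|M_jx\|=1/\chi_j$. Testing (4) on $x$ gives $b_j\ge\chi_j$.

If the sum is direct, then $\operatorname{Range}(M_j\Pi_j)=\operatorname{Range}M_j$. Given $x$, choose $x^{(j)}\in\operatorname{Range}\Pi_j$ with $M_jx^{(j)}=M_jx$ and $\|x^{(j)}\|\le\chi_j\|M_jx\|$. Then $x-\sum_jx^{(j)}\in S$, so $\|P_{S^\perp}x\|^2\le J\sum_j\chi_j^2\|M_jx\|^2$. ∎

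## B Analysis of One Phase

Assume that for all $x,x'$ and $g\in\partial F(x)$,

$$
F(x')\le F(x)+\langle g,x'-x\rangle+\tfrac L2\|x'-x\|^2+2M_f\|x'-x\|, \tag{7}
$$

where $M_f=0$ for smooth objectives. Define

$$
\begin{aligned}
D(x)&=F(x)-F(x^\star)-\langle g^\star,x-x^\star\rangle,\\
A(w)&=\min\big\{\max_j\|X_j(w-w')\|/a_j:\ Kw'=v,\ Ew'=x^\star\big\},\\
B(y)&=\min\big\{\max_j\|Y_j^\top(y-y')\|/b_j:\ K^\top y'=-E^\top g^\star\big\}.
\end{aligned}
$$

Moving $x^\star$ by $p\in S$ changes $A$ by at most $\|p\|$: add $\Lambda p$ to $w'$. Moving $g^\star$ by $q\in S^\perp$ changes $B$ by at most $\|q\|$: subtract $G^\top E^\top q$ from $y'$ and use (6). In particular, $B(0)\le\|g^\star\|$. By assumption, $A(0)\le R$.

**Lemma B.1 (Phase estimate).** Suppose $\eta\ge8L/T^2$, and put

$$
\delta=\frac\eta2\|x_0-x^\star\|^2+\frac\theta2\Big(\rho A(w^0)^2+\frac{B(y^0)^2}\rho\Big)+\frac{8M_f^2}{\eta T}.
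$$

Then

$$
D(\bar x)\le\delta,\qquad \operatorname{dist}(\bar x,\mathcal F)\le\sqrt{8\theta\delta/\rho},\qquad A(\bar w)\le\|\bar x-x^\star\|+\gamma\sqrt{8\theta\delta/\rho}.
$$

If $M_f=0$ and $\eta\le L/2$, then also $B(\bar y)\le\sqrt{8L\delta}+\gamma\sqrt{8\theta\delta\rho}$.

*Proof.* Let $w^\star,y^\star$ attain the minima in $A(w^0),B(y^0)$.

**Master problem.** It is feasible, and its objective is strongly convex in $(Ew,X_jw,u_j)$, so it has a KKT point. Write $x=Ew$, $\xi_j=X_jw$ and $\lambda_j=Y_j^\top y$, and put

$$
\begin{aligned}
g&=g_k+\tfrac{\eta}{\omega_k}(x-x_{k-1}),\\
e_j&=M_j(\xi_j-\hat\xi_j)+\alpha_j^{-1}(\lambda_j-\hat\lambda_j),\\
f_j&=\alpha_j(\xi_j-\hat\xi_j)-M_j^\top(\lambda_j-\hat\lambda_j).
\end{aligned}
$$

Stationarity in $u_j$ gives $u_j=M_j\xi_j-e_j$. The remaining KKT conditions are

$$
Kw-v=\sum_jY_je_j,\qquad E^\top g+K^\top y=-\sum_jX_j^\top f_j. \tag{8}
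$$

With $\xi_j^\star=X_jw^\star$ and $\lambda_j^\star=Y_j^\top y^\star$, it follows that

$$
\langle g-g^\star,x-x^\star\rangle=-\sum_j\big[\langle e_j,\lambda_j-\lambda_j^\star\rangle+\langle f_j,\xi_j-\xi_j^\star\rangle\big]. \tag{9}
$$

**Block clocks.** Give pairs $\pi=(\xi,\lambda)$ the norm $\|\pi\|_j^2=\alpha_j\|\xi\|^2+\|\lambda\|^2/\alpha_j$. On one interval of clock $j$, the $j$-th bracket in (9) is a convex function of $\pi$, because the bilinear terms cancel. Step 5 adds to $\hat\pi$ the mean of $(f_j/\alpha_j,\alpha_je_j)$, producing $\hat\pi^+$. By Jensen's inequality, the mean of the bracket is at least

$$
\langle\hat\pi^+-\hat\pi,\bar\pi-\pi^\star\rangle_j=\tfrac12\big(\|\hat\pi^+-\pi^\star\|_j^2-\|\hat\pi-\pi^\star\|_j^2+\|\hat\pi-\bar\pi\|_j^2-\|\hat\pi^+-\bar\pi\|_j^2\big).
$$

Since $\|M_j\|\le1$, step 5 also gives $\|\hat\pi^+-\bar\pi\|_j\le\|\hat\pi-\bar\pi\|_j$. Let $V_0,V_1$ be the initial and final values of $\sum_j\|\hat\pi_j-\pi_j^\star\|_j^2/(2n_j)$. Telescoping along each clock separately yields

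$$
\int_0^1\langle g-g^\star,x-x^\star\rangle\,dt\le V_0-V_1,\qquad V_0\le\frac\theta2\Big(\rho A(w^0)^2+\frac{B(y^0)^2}\rho\Big). \tag{10}
$$

The second inequality uses $\sum_ja_jb_j/n_j\le\theta$.

**Objective clock.** Let $\bar x_k$ be the mean of $x$ on $[0,t_k]$, and let $d_k=\|x_k-x_{k-1}\|$. Then $\|\bar x_k-z_k\|=\omega_kd_k/t_k$ and $\omega_k^2/t_k\le4/T^2$. For any $z$, convexity and (7) give

$$
t_kF(\bar x_k)\le t_{k-1}F(\bar x_{k-1})+\omega_k\big[F(z)+\langle g_k,x_k-z\rangle\big]+\frac{2L}{T^2}d_k^2+2M_f\omega_kd_k .
$$

The last two terms sum to at most $\frac\eta2d_k^2+4M_f^2\omega_k^2/\eta$. Jensen's inequality also gives

$$
\int_{t_{k-1}}^{t_k}\langle g,x-z\rangle\,dt\ge\omega_k\langle g_k,x_k-z\rangle+\frac\eta2\big(\|x_k-z\|^2-\|x_{k-1}-z\|^2+d_k^2\big).
$$

Summing, and using $\sum_k\omega_k^2\le2/T$, we obtain

$$
F(\bar x)-F(z)\le\int_0^1\langle g,x-z\rangle\,dt+\frac\eta2\|x_0-z\|^2+\frac{8M_f^2}{\eta T}. \tag{11}
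$$

Taking $z=x^\star$ and using (10) gives $D(\bar x)+V_1\le\delta$. Both terms are nonnegative, so each is at most $\delta$.

**Residuals.** Let $\bar e_j,\bar f_j,\bar g$ be means over $[0,1]$. The total displacement of $\hat\pi_j$ is $n_j(\bar f_j/\alpha_j,\alpha_j\bar e_j)$. Therefore

$$
\sum_jn_j\big(\alpha_j\|\bar e_j\|^2+\|\bar f_j\|^2/\alpha_j\big)\le4V_0+4V_1\le8\delta .
$$

By Cauchy–Schwarz,

$$
\sum_jb_j\|\bar e_j\|\le\sqrt{8\theta\delta/\rho},\qquad \sum_ja_j\|\bar f_j\|\le\sqrt{8\theta\delta\rho}. \tag{12}
$$

By (6) and (8), $P_{S^\perp}(\bar x-x^\star)=\sum_jEGY_j\bar e_j$. This proves the distance bound. The point

$$
w'=\bar w-\Lambda(\bar x-x^\star)-\sum_jGY_j\bar e_j
$$

satisfies $Kw'=v$ and $Ew'=x^\star$. Hence (3) and (12) give the bound on $A(\bar w)$.

Similarly, $y'=\bar y-G^\top K^\top(\bar y-y^\star)$ satisfies $K^\top y'=K^\top y^\star$. By (8),

$$
\bar y-y'=-G^\top E^\top(\bar g-g^\star)-\sum_jG^\top X_j^\top\bar f_j,
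$$

so $B(\bar y)\le\|\bar g-g^\star\|+\gamma\sqrt{8\theta\delta\rho}$.

Finally, let $M_f=0$ and $\eta\le L/2$. Taking $z=x^\star+p$ in (11) and using (10) gives

$$
\langle\bar g-g^\star,p\rangle\le D(x^\star+p)+V_0+\eta\|x_0-x^\star\|^2+\eta\|p\|^2\le L\|p\|^2+2\delta .
$$

The choice $p=(\bar g-g^\star)/(2L)$ gives $\|\bar g-g^\star\|^2\le8L\delta$. ∎

## C Upper Bounds in the Four Regimes

### C.1 Proof of Theorem 4.1

Start from zero and restart each phase at $(\bar w,\bar y)$, with

$$
\rho=\sqrt{L_f\mu_f},\qquad \eta=\frac{\mu_f}8,\qquad T=\lceil8\sqrt{\kappa_f}\rceil,\qquad \theta=\frac1{100(\sqrt{\kappa_f}+\gamma)}. \tag{13}
$$

Initially $\delta\le\mu_fR^2/2$. Strong convexity gives $\|\bar x-x^\star\|^2\le2\delta/\mu_f$. By Lemma B.1, the next value of $\delta$ is at most

$$
\big(\tfrac18+10\,\theta\sqrt{\kappa_f}+16\gamma^2\theta^2\big)\delta\le\delta/4 .
$$

Hence $O(\log(1/\varepsilon))$ phases suffice. ∎

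### C.2 Proof of Theorem 5.1, item 1

**Regime (N).** Run one phase from zero with $\theta=1/(6\tau)$, $\rho=M_f/R$, $\eta=\theta\rho$ and $T=\lceil16/\theta^2\rceil$. Here $L=0$ and $\delta\le2\theta M_fR$. Thus $\operatorname{dist}(\bar x,\mathcal F)\le4\theta R$. Since $g^\star\in S^\perp$,

$$
F(\bar x)-F(x^\star)\le\delta+M_f\operatorname{dist}(\bar x,\mathcal F)\le\varepsilon .
$$

**Regime (NS).** Here (7) holds with $L=\mu_f$, and $B(0)\le2M_f$. Phase $k\ge0$ starts from the previous $\bar w$ (zero for $k=0$) and from $y^0=0$. It uses

$$
\rho_k=2^k\mu_f,\qquad \eta=\mu_f/16,\qquad T_k=256\cdot4^k,\qquad \theta_k=\frac1{100(2^k+\gamma)}.
$$

Put $\Delta_k=4^{-k}M_f^2/\mu_f$. Direct substitution gives $\delta_0\le\Delta_0$. If $\delta_k\le\Delta_k$, Lemma B.1 gives

$$
\delta_{k+1}\le\big(\tfrac1{16}+\tfrac1{50}+16\gamma^2\theta_k\theta_{k+1}+\tfrac1{200}+\tfrac18\big)\Delta_k\le\Delta_{k+1}.
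$$

The output of phase $k$ thus has $M_f\operatorname{dist}(\bar x,\mathcal F)\le\Delta_k$ and objective error at most $3\Delta_k$. Stop when $3\Delta_k\le\varepsilon$ and sum the costs.

**Regime (C).** We use continuation followed by a feasibility repair, as in [5]. For $\nu=4^{-k}L_f$, let $F_\nu=F+\frac\nu2\|\cdot\|^2$. Let $x_\nu$ be its minimizer on $\mathcal F$, and let $g_\nu=\nabla F_\nu(x_\nu)$.

Comparison with $x^\star$ gives $\|x_\nu\|\le R$ and $D(x_\nu)\le\nu R^2/2$. Since $\|\nabla F(x_\nu)-g^\star\|^2\le2L_fD(x_\nu)$, we get $\|g_\nu-g^\star\|\le2\sqrt{L_f\nu}\,R$.

At level $\nu$, use (13) with constants $(2L_f,\nu)$, and call the potential $\delta_\nu$. Then $\theta\rho\le\nu$ and $8\theta/\rho\le1/L_f$. Initially $\delta_{L_f}=O(L_fR^2)$.

Passing to $\nu/4$ moves $x_\nu$ by at most $2R$ and $g_\nu$ by at most $3\sqrt{L_f\nu}\,R$. It at most doubles each coefficient of the potential. The Lipschitz properties of $A$ and $B$ therefore give $\delta_{\nu/4}\le4\delta_\nu+O(\nu R^2)$. A constant number of phases per level maintains $\delta_\nu\le\nu R^2$.

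Stop at the first level with $\nu\le\varepsilon/(10R^2)$ and run one more phase. Let $D_\nu$ be the analogue of $D$ for $F_\nu$, and let $x'$ be the projection of $\bar x$ onto $\mathcal F$. Lemma B.1 gives $D_\nu(\bar x)\le\nu R^2$ and $\|\bar x-x'\|^2\le\nu R^2/L_f$. The function $D_\nu$ is nonnegative and $2L_f$-smooth, so

$$
D_\nu(x')\le2D_\nu(\bar x)+2L_f\|\bar x-x'\|^2\le4\nu R^2 .
$$

Consequently $F(x')-F(x^\star)\le\varepsilon/2$, $\|x'\|\le4R$ and $\|\nabla F(x')\|\le6L_fR$.

Finally, apply Theorem 4.1 to the known objective $\frac12\|x-\bar x\|^2$, with radius $6R$, to find a point within $\varepsilon/(20L_fR)$ of $x'$. This takes $O(\log\tau)$ phases and no gradients of $F$. The resulting point satisfies (5). Summing over the levels gives the stated counts. ∎

## D A Lower Bound for Resolvent Queries

Fix $p_1,\dots,p_J\ge2$. A method receives a unit vector $c$ and has access to an unknown real skew-symmetric matrix $\Theta$. A query of type $j$ at $z$ returns both vectors $(p_j\pm\Theta)^{-1}z$.

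**Lemma D.1.** Suppose a randomized method makes at most $m_j$ queries of type $j$. Suppose that in every dimension and for every $(\Theta,c)$, it outputs a point within $\varepsilon$ of $(I-\Theta^2)^{-1}c$ with probability at least $1/2$. Then

$$
\sum_j\frac{m_j}{p_j}\ge\frac13\log\frac1{8\varepsilon}.
$$

*Proof.* **Rational approximation.** Let $f(\zeta)=1/(1-\zeta^2)$. Let $\mathcal R_m$ be the space of functions $P(\zeta)/\prod_j(p_j^2-\zeta^2)^{m_j}$, where $P$ is a real polynomial of degree at most $2\sum_jm_j$. For $r\in\mathcal R_m$, the function

$$
H(\zeta)=(f(\zeta)-r(\zeta))\,\frac{1-\zeta}{1+\zeta}\prod_j\Big(\frac{p_j-\zeta}{p_j+\zeta}\Big)^{m_j}
$$

is bounded and analytic in the closed right half-plane. On the imaginary axis, $|H|=|f-r|$. Moreover,

$$
H(1)=\frac14\prod_j\Big(\frac{p_j-1}{p_j+1}\Big)^{m_j}\ge\epsilon_*:=\frac14\exp\Big(-3\sum_j\frac{m_j}{p_j}\Big).
$$

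Poisson's formula and Cauchy–Schwarz give

$$
\int_{\mathbb R}|f(\mathrm it)-r(\mathrm it)|^2\frac{dt}{\pi(1+t^2)}\ge\epsilon_*^2 .
$$

The functions $|f-r|^2$ span a finite-dimensional space, and the mean of a bounded random vector lies in the convex hull of its range. So some finitely supported probability measure, with atoms $t_l$ and weights $\nu_l$, gives the same integrals. Put

$$
\Theta_0=\bigoplus_lt_l\begin{pmatrix}0&-1\\1&0\end{pmatrix}\in\mathbb R^{n\times n},\qquad c_0=\bigoplus_l\sqrt{\nu_l}\binom10 .
$$

Then

$$
\operatorname{dist}\big(f(\Theta_0)c_0,\ \mathcal R_m(\Theta_0)c_0\big)\ge\epsilon_*. \tag{14}
$$

**Random rotation.** Work in $\mathbb R^n\otimes\mathbb R^d$, viewed as the space of $n\times d$ matrices. Take $\Theta=U(\Theta_0\otimes I)U^\top$ and $c=U(c_0\otimes e_1)$, with $U$ Haar orthogonal. Fix the method's random seed.

After $k$ queries, we reveal the restriction of $U$ to a subspace

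$$
W_k=\mathcal K_k\otimes e_1+\mathbb R^n\otimes\mathcal E_k .
$$

Here $\mathcal K_k=\mathcal R_{m(k)}(\Theta_0)c_0$, where $m(k)$ counts the queries of each type so far, and $\mathcal E_0=\{0\}$. We maintain two properties. The revealed data determine $c$ and all answers. Conditionally on these data, $U$ is uniform among orthogonal maps with the revealed restriction.

The next query $z$ is determined by the revealed data. The component $z_\perp$ of $U^\top z$ in $W_k^\perp$ is therefore either zero or uniformly directed in $W_k^\perp$. Reveal it, and obtain $\mathcal E_{k+1}$ by adding its row space to $\mathcal E_k$.

The space $W_{k+1}$ is now determined. It contains $W_k$, the vector $U^\top z$, and the images of this vector under the two requested resolvents of $\Theta_0\otimes I$. Revealing $U$ on $W_{k+1}$ thus preserves both properties. Treat the output as one last query that does not enlarge $\mathcal K_k$.

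We claim that $\|P_{\mathcal E_k}e_1\|\to0$ in probability as $d\to\infty$, uniformly over methods. Let $\mathcal E'=\mathcal E_k+\operatorname{span}(e_1)$, which has bounded dimension. If $z_\perp\ne0$, its row space has the law of the row space of $P_{W_k^\perp}\Gamma$, where $\Gamma$ is a standard Gaussian matrix. Since $\mathbb R^n\otimes\mathcal E_k\subseteq W_k\subseteq\mathbb R^n\otimes\mathcal E'$,

$$
P_{W_k^\perp}\Gamma=\Gamma P_{\mathcal E'^\perp}+\Gamma',
$$

where $\Gamma'$ has rows in $\mathcal E'\cap\mathcal E_k^\perp$ and $\mathbb E\|\Gamma'\|_F^2\le n$. All $n$ singular values of the first term are $(1+o(1))\sqrt d$ in probability. The new row space is thus orthogonal to $\mathcal E_k$, and the projection of $e_1$ onto it tends to zero in probability. The number of steps is bounded, so the claim follows.

For large $d$, the final space $\mathcal E$ satisfies $\|P_{\mathcal E^\perp}e_1\|\ge1/2$ with probability at least $3/4$. Apply $(I\otimes P_{\mathcal E^\perp})U^\top$ to the output error. By (14), on this event the error has norm at least $\epsilon_*/2$. The method succeeds with probability at least $1/2$, so $\varepsilon\ge\epsilon_*/2$. ∎

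**The hard objective.** Let $x_1,x_2$ be two orthogonal coordinate blocks of $x$. Let $x_c$ have first block $Rc$ and vanish elsewhere. For $L=\kappa\mu$ with $\kappa\ge1$, put

$$
F_c(x)=\frac\mu2\|x-x_c\|^2+\frac{L-\mu}2\|x_2\|^2. \tag{15}
$$

On any subspace, the minimizer of $F_c$ is the projection of $x_c$ in the Hessian norm. Hence

$$
\|x^\star\|\le R,\qquad F_c(x^\star)\le\mu R^2/2,\qquad \|g^\star\|\le\sqrt{L\mu}\,R .
$$

Suppose the subspace is the direct sum of a graph $\{x_2=-Hx_1\}$ and a subspace of the remaining coordinates. Then

$$
x_1^\star=R\,(I+\kappa H^\top H)^{-1}c. \tag{16}
$$

## E Lower Bound on Every Wiring

We prove Theorem 4.2, writing $\kappa=\kappa_f$.

### E.1 The family

Choose unit vectors $u_1,u_1'$ with $\|EGY_ju_1\|=b_j$ and $\|\Lambda^\top X_j^\top u_1'\|=a_j$, signed so that $u_1'^\top X_jGY_ju_1\ge0$. Choose unit vectors $u_2,u_2'$ with $u_2'^\top X_jGY_ju_2=r_j$.

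Replace the system by the direct sum of two copies, which changes neither its wiring nor its parameters. Put $u=(u_1,u_2)/\sqrt2$ and $u'=(u_1',u_2')/\sqrt2$, and define

$$
\ell=Y_ju,\qquad \varrho=X_j^\top u',\qquad p=\Lambda^\top\varrho\in S,\qquad q=EG\ell\in S^\perp,\qquad \beta=\varrho^\top G\ell .
$$

With $\sigma=\|p\|\|q\|$, we have

$$
\frac{a_j}{\sqrt2}\le\|p\|\le a_j,\qquad \frac{b_j}{\sqrt2}\le\|q\|\le b_j,\qquad \frac{s_j}2\le\sigma\le s_j,\qquad \frac{r_j}2\le\beta\le r_j. \tag{17}
$$

Set $\beta_+=2+\beta$ and $n=\sqrt{\beta_+^2+\kappa\sigma^2}$. For a skew-symmetric $\Theta$ of any size, define

$$
Z=\Theta(n+2\Theta)^{-1},\qquad \Phi=Z(I+\beta Z)^{-1}=\Theta(n+\beta_+\Theta)^{-1},\qquad M_j'=M_j\otimes I+uu'^\top\otimes Z .
$$

Then $\|Z\|\le1/2$, so $\|M_j'\|\le1$. Also $\|\Phi\|\le1/\beta_+$. From now on we suppress factors $\otimes I$.

The new constraint matrix is $K'=K+\ell\varrho^\top\otimes Z$. Put

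$$
\tilde\Lambda=\Lambda-G\ell p^\top\otimes\Phi,\qquad \tilde G=G-G\ell\varrho^\top G\otimes\Phi .
$$

Since $Z-\Phi-\beta Z\Phi=0$, we get $K'\tilde G=I$ and $K'\tilde\Lambda=0$. Also $P_SE\tilde\Lambda=P_S$. Counting dimensions shows that $\operatorname{Ker}K'=\operatorname{Range}\tilde\Lambda$ and that the new system is regular. Its feasible subspace is

$$
S'=\operatorname{Range}\big(P_S-qp^\top\otimes\Phi\big). \tag{18}
$$

### E.2 The certificate

Write $P'=P_{S'}$. The maps $\Lambda'=\tilde\Lambda P'$ and $G'=\tilde G-\Lambda'E\tilde G$ satisfy (2) for the new system.

Every $x\in S'$ satisfies $P_{S^\perp}x=-(qp^\top\otimes\Phi)x$. Also $p\otimes z-\|p\|^2q\otimes\Phi z\in S'$ for every $z$. Together with $\|\Phi\|\le1/\beta_+$, these facts give

$$
\|(p^\top\otimes\Phi)P'\|\le\min\Big\{\frac1{\|q\|},\frac{\|p\|}{\beta_+}\Big\},\qquad \|(I-P')(q\otimes\Phi)\|\le\min\Big\{\frac1{\|p\|},\frac{\|q\|}{\beta_+}\Big\}.
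$$

We also have

$$
\|X_i\Lambda'\|\le a_i+\|X_iG\ell\|\,\|(p^\top\otimes\Phi)P'\|,\qquad \|EG'Y_i\|\le b_i+\|(I-P')(q\otimes\Phi)\|\,\|\varrho^\top GY_i\| .
$$

The first entries of the minima bound these by $(1+\sqrt2\gamma)a_i$ and $(1+\sqrt2\gamma)b_i$. For $i=j$, the second entries and $r_j\le2\beta_+$ bound them by $3a_j$ and $3b_j$.

For the last condition in (3), write

$$
X_iG'Y_k=X_iGY_k-X_i\Lambda'EGY_k+X_i\big[\Lambda'(q\otimes\Phi)-G\ell\otimes\Phi\big]\varrho^\top GY_k .
$$

Let $\Psi=(I+\sigma^2\Phi^\top\Phi)^{-1}$. By least squares, the projection of $q\otimes\Phi z$ onto (18) has $S$-component $-\|p\|^{-2}p\otimes(I-\Psi)z$. The bracket therefore equals

$$
-\|p\|^{-2}\Lambda p\otimes(I-\Psi)-G\ell\otimes\Phi\Psi .
$$

Using $\|\Phi\Psi\|\le1/(2\sigma)$ and (17), we obtain

$$
\|X_iG'Y_k\|\le\big[\gamma+(1+\sqrt2\gamma)+(\sqrt2+\gamma)\gamma\big]a_ib_k\le(1+2\gamma)^2a_i'b_k'.
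$$

This proves item 1.

### E.3 The query bound

Let $x_1,x_2$ be the coordinate blocks along $p/\|p\|$ and $q/\|q\|$, and use the objective (15). By (18), formula (16) applies with $H=\sigma\Phi$. At an eigenvalue $\mathrm it$ of $\Theta$, the matrix $\Phi^\top\Phi$ has eigenvalue $t^2/(n^2+\beta_+^2t^2)$. Consequently

$$
x_1^\star/R=(1-\vartheta)c+\vartheta\,(I-\Theta^2)^{-1}c,\qquad \vartheta=\kappa\sigma^2/n^2 .
$$

The hypothesis and (17) give $n\ge4$ and $n\ge(s_j\sqrt\kappa+r_j)/\sqrt8$.

Since $Z=\frac12I-\frac n4(\frac n2+\Theta)^{-1}$, a product with $M_j'$ or its transpose takes one resolvent query with parameter $n/2$. Everything else is determined by $c$ and the base system. Lemma D.1, with accuracy $\varepsilon/\vartheta$, yields

$$
N_j\ge\frac n6\log\frac\vartheta{8\varepsilon}\ge\frac n{18}\log\frac1\varepsilon\qquad\text{for }\varepsilon\le(\vartheta/8)^{3/2}.
$$

By (17), $\vartheta$ is bounded below in terms of $s_j\sqrt\kappa$ and $r_j$. If $s_j\sqrt\kappa\ge8+2r_j$, then $\vartheta\ge1/2$ and every $\varepsilon\le1/64$ is allowed. Taking the union of these systems over all $\kappa\ge1$ gives one family for all objectives. ∎

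## F The Multi-Channel Budget Region

Item 1 of Theorem 4.3 follows from Proposition 3.2 and Theorem 4.1. For item 2, assume $13J^3b\notin\mathcal B(M)$. Put $\kappa=\kappa_f$ and $\Theta'=\Theta/\sqrt\kappa$. We construct systems in $\mathfrak P$ whose feasible set is $\{x_2=-\Theta'x_1\}$, with any remaining coordinates zero.

### F.1 Raw channels

Let $p_j=2b_j$ and $M_j'=(p_j+\Theta')^{-1}[\,\Theta'\ \ I\,]$. All channels have the required kernel. Their positive singular values have the form $\sqrt{(1+t^2)/(p_j^2+t^2)}$, so they lie in $[1/p_j,1]$.

The set $\mathcal B(M)$ is upward closed. Each of its elements $b'$ therefore has $b_j'>13J^3b_j\ge p_j$ for some $j$. That channel alone shows $b'\in\mathcal B(M')$.

A product with $M_j'$ or its transpose takes one resolvent query with parameter $2b_j\sqrt\kappa$.

### F.2 Whitened channels

The hypothesis cannot hold for $J=1$, so let $J\ge2$. Order the channels so that $b_1\le\dots\le b_J$, and put $p_j=3b_j$. Let $M_j'$ be the projector onto the row space of

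$$
[\,\Theta'\quad I\quad j(p_j+\Theta')\,].
$$

**Pairwise angles.** Fix an eigenvalue $\mathrm it$ of $\Theta'$. The corresponding rows lie in one complex plane, where they have coordinates $(\omega,z_j)$ with $\omega=\sqrt{1+t^2}$ and $z_j=j(p_j+\mathrm it)$. We have $\omega\le|z_j|\le Jp_j\omega$, and $|z_k-z_j|\ge|z_k|/J$ for $j<k$. The sine of the angle between rows $j<k$ is therefore at least

$$
\frac{\omega|z_k-z_j|}{2|z_j||z_k|}\ge\frac1{2J^2p_j}.
$$

Thus any two channels have the required common kernel $S'$. Since $1-\cos\varphi\ge\frac12\sin^2\varphi$,

$$
M_j'+M_k'\succeq\frac{P_{S'^\perp}}{8J^4\min\{p_j,p_k\}^2}\qquad(j\ne k). \tag{19}
$$

**Membership in $\mathfrak P$.** Let $b'\in\mathcal B(M)$. Let $m$ index its largest coordinate, and let $\beta\ge1$ be its second largest value. For $x\in S^\perp$, apply (4) to $x-P_{U_m}x$. This gives

$$
\|x\|^2\le\big(1+2(J-1)\beta^2\big)\|P_{U_m}x\|^2+2\sum_{j\ne m}b_j'^2\|P_{U_j}x\|^2 .
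$$

Hence the vector with entries $\sqrt{2J}\min\{b_j',\beta\}$ belongs to $\mathcal B(M)$. By upward closure, some $j$ satisfies

$$
\min\{b_j',\beta\}>13J^3b_j/\sqrt{2J}\ge\sqrt8\,J^2p_j .
$$

Choose $k\ne j$ with $b_k'\ge\beta$. Inequality (19) for this pair shows $b'\in\mathcal B(M')$.

**Simulation.** Each of the nine blocks of $M_j'$ is a polynomial of degree at most two in $\Theta'$ times $(\pi_j^2-\Theta'^2)^{-1}$, where

$$
\pi_j^2=\frac{1+j^2p_j^2}{1+j^2}\ge4b_j^2 .
$$

By partial fractions, a product with $M_j'$ takes three resolvent queries with parameter $\pi_j\sqrt\kappa\ge2b_j\sqrt\kappa$.

### F.3 Proof of Theorem 4.3, item 2

In both constructions, (16) gives $x_1^\star=R(I-\Theta^2)^{-1}c$. Lemma D.1 yields

$$
\sum_j\frac{N_j}{b_j}\ge\frac29\sqrt\kappa\,\log\frac1{8\varepsilon}=\Omega(\tau).\qquad∎
$$

## G Convex and Nonsmooth Lower Bounds

We prove items 2 and 3 of Theorem 5.1. Use (15) with a radius $r$ in place of $R$, where $\mu r^2=4\cdot10^4\varepsilon$. Choose the remaining parameters as follows.

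- In (C), take $r=R$ and $L=L_f$.
- In (N), take $r=R$ and $\sqrt\kappa=M_f/(4\mu r)$.
- In (NS), take $\mu=\mu_f$ and $\sqrt\kappa=M_f/(4\mu r)$.

In each case $\sqrt\kappa$ is a universal multiple of $\tau$. For $\tau\ge C$, we have $\kappa\ge1$, $r\le R$ and $\|g^\star\|\le\sqrt{L\mu}\,r\le Q$.

In (C), take $F=F_c$. For the other regimes, let $\psi(t)=t^2/2$ on $[0,2\sqrt\mu\,r]$, continued by its tangent line. In (N), take

$$
F(x)=\psi\big(\sqrt\mu\,\|x-x_c\|\big)+\psi\big(\sqrt{L-\mu}\,\|x_2\|\big).
$$

In (NS), use the same formula with the first term left quadratic. The relevant Lipschitz constant is at most $4\sqrt\kappa\,\mu r=M_f$, so $F$ belongs to its regime.

We have $F\le F_c$, with equality wherever $F\le2\mu r^2$. The constrained minimum of $F_c$ is at most $\mu r^2/2$. Hence $F$ and $F_c$ have the same constrained minimizer and agree at every point satisfying (5). At such a point, strong convexity of $F_c$ gives

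$$
\frac\mu2\|x-x^\star\|^2\le F_c(x)-F_c(x^\star)+\|g^\star\|\operatorname{dist}(x,\mathcal F)\le2\varepsilon .
$$

Thus $\|x-x^\star\|\le r/100$.

Any method attaining (5) therefore solves the quadratic instances of Appendices E and F to relative accuracy $1/100$. Since $r_j\le\gamma s_j$, the threshold in item 2 ensures $s_j\sqrt\kappa\ge8+2r_j$. Those appendices give $N_j=\Omega(s_j\tau)$ and $\sum_jN_j/b_j=\Omega(\tau)$, respectively. The upper bound in item 3 follows from item 1 and Proposition 3.2. ∎
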